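\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\def\algoname{RF-SGD}
\def\vx{\mathbf{x}}
\def\vy{\mathbf{y}}
\def\vz{\mathbf{z}}
\def\vs{\mathbf{s}}
\def\vg{\mathbf{g}}
\def\vq{\mathbf{q}}
\def\vc{\mathbf{c}}
\def\vr{\mathbf{r}}
\def\vm{\mathbf{m}}
\def\vw{\mathbf{w}}
\def\vmu{\bm{\mu}}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\Tsgd{T_{\rm sgd}}
\DeclareMathOperator{\len}{len}
\allowdisplaybreaks

\begin{document}
\title{A Sharp Threshold for Decentralized Stochastic Optimization over Unreliable Networks via the Held--Karp Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
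\maketitle

\begin{abstract}
Guarantees for decentralized optimization over failing, noisy and bandwidth-limited links usually rest on independent failures and zero-mean noise. This paper determines what is possible when only the failure frequency $p_e$ and the noise-to-signal power ratio $\nu_e$ of each link are bounded. Give link $e$ the length $p_e+2\nu_e<1$, and let $h$ be half of the Held--Karp bound, the value of the linear programming relaxation of the traveling salesman problem on the network. We show that $h=1$ is a sharp threshold on every network. For smooth non-convex objectives in high dimension, the number of rounds that the best protocol needs to reach squared gradient norm $\epsilon$ is $\Theta(1/((1-h)n\epsilon^2))$ if $h<1$, $\Theta(1/\epsilon^3)$ if $h=1$, and $\exp(\Theta(1/\epsilon))$ if $h>1$. The lower bounds hold for all randomized protocols, and one algorithm attains all three. The threshold does not move when the agents have no secret randomness. When outages have bounded length, it decides whether that length is paid once or at every gradient step.
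\end{abstract}

\section{Introduction}\label{sec:intro}
A group of $n$ agents, joined by a communication graph, seeks a stationary point of
\begin{equation}\label{eq:problem}
\min_{\vx\in\RR^d}~f(\vx):=\frac1n\sum_{i=1}^n f_i(\vx).
\end{equation}
Each $f_i$ is smooth and possibly non-convex, only agent $i$ can sample its gradient, and the $f_i$ may differ arbitrarily. This is the basic model for estimation in sensor networks and for training without a server.

On reliable networks the complexity of \eqref{eq:problem} is well understood. Decentralized stochastic gradient methods bring the squared gradient norm down to ${\cal O}(1/\sqrt{nT})$ in $T$ rounds \cite{lian,koloskova20}, as centralized minibatch SGD does \cite{ghadimi}, and this order is optimal \cite{arjevani23}. Nearly matching bounds on the network's contribution are available for static graphs \cite{lu}, for time-varying graphs that mix uniformly well \cite{huang}, and for static graphs with limited bandwidth \cite{tyurin}.

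Real links also fail and add noise. Channel noise has been treated with diminishing mixing weights \cite{srivastava,dimix} and with difference coding and power control \cite{saha}. Liu, Yau and Wai \cite{ticopd} handled failures, compression and noise together. Their TiCoPD algorithm converges at the rate ${\cal O}(1/\sqrt{nT})$ without channel noise and ${\cal O}(T^{-1/3})$ with it. Its guarantees allow any positive activation probabilities and any finite noise variance, so the quality of the links affects only the constants.

That conclusion depends on failures being drawn afresh in each round and on noise having mean zero. Fading, congestion and jamming produce long outages, and distortion that depends on the signal. What one can measure or specify for a link is how often it is down and how much noise power it carries. This leads to the question of the present paper: \emph{if nothing else is assumed, how unreliable can a network be before efficient optimization becomes impossible?}

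Earlier work on non-random faults does not answer it. Analyses of time-varying graphs assume mixing within bounded windows, and even then standard methods can lose the speedup in $n$ \cite{wang}. The method of \cite{resist} tolerates corrupted links, provided that few of them are corrupted at each node in each round. Budgets on the total duration of outages are standard in networked control \cite{depersis,cetinkaya}, where the goal is to stabilize a plant. The closest result is in interactive coding. Hoza and Schulman \cite{hoza} give each link a budget of bit errors over a fixed horizon, and find, up to a constant factor, the error rate that black-box simulations of protocols with polynomially many queries can tolerate. On connected undirected graphs it is of order $1/n$. We need lower bounds for the specific problem \eqref{eq:problem}, and we seek the exact boundary for unequal links together with the optimal rates on it and on both sides of it.

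\begin{table*}[t]
\centering
\begin{tabular}{l|c c c c}
\toprule
Work & Link failures & Channel noise & Lower bound & Rate \\
\midrule
Huang and Yuan \cite{huang} & uniformly mixing graphs & none & zero-respecting methods & $1/\sqrt{nT}$ \\
Tyurin \cite{tyurin} & none & none & zero-respecting methods & $1/\sqrt{nT}$ \\
DIMIX \cite{dimix} & connected in bounded windows & zero mean & none & $T^{-1/3}\ln T$ \\
TiCoPD \cite{ticopd} & independent over rounds & zero mean & none & $T^{-1/3}$ \\
\midrule
This work, $h<1$ & & & & $1/\sqrt{(1-h)nT}$ \\
This work, $h=1$ & any, of bounded frequency & any, of bounded power & all protocols & $T^{-1/3}$ \\
This work, $h>1$ & & & & $1/\ln T$ \\
\bottomrule
\end{tabular}
\vspace{.2cm}
\caption{Leading order of the squared gradient norm after $T$ rounds with stochastic gradients. The rows concern different network models. The index $h$ is defined in \eqref{eq:primal}.}
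\label{tab:compare}\vspace{-.4cm}
\end{table*}

The answer is a single number $h$, which is half of the Held--Karp bound \cite{heldkarp} of the network when the length of a link measures its unreliability. It acts as a reproduction number. Every round that passes entitles the links to enough faults to stall the computation for $h$ more rounds. Those rounds in turn pay for $h^2$ more, and so on. Our contributions are as follows.
\begin{itemize}
\item We show that the optimal number of rounds is that of minibatch SGD times $1+h+h^2+\cdots$, where the series has $\Theta(1/\epsilon)$ terms (Theorem~\ref{thm:main}). This gives three phases, with complexities of order $\epsilon^{-2}$, $\epsilon^{-3}$ and $\exp(\Theta(1/\epsilon))$. For $h<1$ the leading term is determined up to universal constants.
\item We give an algorithm, {\algoname}, that attains the upper bound in every phase with compressed messages and no assumption on data heterogeneity. Its link code converts arbitrary noise into delay at the best possible exchange rate.
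\item We show that $h=1$ remains the threshold under two changes of model: when bursts of faults have bounded length (Theorem~\ref{thm:burst}), and when the agents can hide no randomness from the source of the faults (Theorem~\ref{thm:keyless}).
\end{itemize}
Table~\ref{tab:compare} places these rates beside earlier ones.

Section~\ref{sec:problem} defines the network model and the index $h$. Section~\ref{sec:algo} builds the algorithm. Section~\ref{sec:analysis} states the theorems and derives the main one from six lemmas. Section~\ref{sec:examples} computes $h$ on common networks, and Section~\ref{sec:conclusion} concludes. The remaining proofs are in the appendices.

\emph{Notations.} The norm $\|\cdot\|$ is Euclidean, and $a_+=\max\{a,0\}$. An interval $I=(s,t]$ consists of the rounds $s+1,\dots,t$, and $|I|=t-s$. A \emph{cut} is a nonempty proper set $S$ of agents, and $\partial S$ is the set of links with exactly one end in $S$. For real $Z\ge0$ we write $\Sigma_h(Z):=\sum_{z=0}^{\lfloor Z\rfloor}h^z$, with $0^0=1$.

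\section{Problem Statement}\label{sec:problem}
The agents are the vertices of a connected undirected graph $G=(V,E)$, where $V=\{1,\dots,n\}$ and $n\ge2$. Round $t=1,2,\dots$ has three parts.
\begin{enumerate}
\item Each agent makes one query to its stochastic gradient oracle.
\item Agent $i$ sends each neighbor $j$ a signal $\vm_{ij}^t\in\RR^b$ with $\|\vm_{ij}^t\|^2\le b$.
\item Each link $\{i,j\}$ is \emph{down} or \emph{up}. If it is down, both ends learn this and receive nothing, and we put $\vw_{ij}^t=\vw_{ji}^t={\bf 0}$. If it is up, $j$ receives $\vr_{ij}^t=\vm_{ij}^t+\vw_{ij}^t$, and $i$ receives $\vr_{ji}^t=\vm_{ji}^t+\vw_{ji}^t$.
\end{enumerate}
The bandwidth satisfies $b\ge d/\omega$ for a fixed compression ratio $\omega\ge1$. The power limit prevents the agents from removing the noise by amplification. A sender does not observe the noise added to its signal.

A \emph{protocol} is any measurable rule by which each agent chooses its queries, its signals and its output from what it has seen. The agents know $G$ and all parameters, and they may share a random \emph{key}. A \emph{disturbance} is any rule that chooses the down links and the noise. It may depend on the objective, on the samples drawn so far and on all signals sent so far, including the current ones. It does not see the key. Its only other restriction is the following.

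\begin{assumption}\label{ass:budget}
There are $p_e,\nu_e\ge0$ and $B\ge0$ such that, for every link $e=\{i,j\}$, both of its directions, and every initial interval $I=(0,t]$,
\begin{equation}\label{eq:budget}
\begin{aligned}
\#\{u\in I: e\text{ is down in round }u\}&\le p_e(|I|+B),\\
\textstyle b^{-1}\sum_{u\in I}\|\vw_{ij}^u\|^2&\le\nu_e(|I|+B).
\end{aligned}
\end{equation}
Moreover, $\rho_e:=p_e+2\nu_e<1$. We write $\bar\rho:=\max_e\rho_e$.
\end{assumption}
\noindent Thus $p_e$ bounds the failure frequency, and $1/\nu_e$ is the signal-to-noise ratio. By the law of large numbers, almost every sample path of i.i.d.\ failures and noise obeys \eqref{eq:budget} for some finite $B$, whenever $p_e,\nu_e$ exceed the corresponding means.

For an interval $I$, define the \emph{damage} on $e=\{i,j\}$ as
\[
A_e(I):=\sum_{u\in I}\Big({\bf 1}\{e\text{ is down at }u\}+\frac{\|\vw_{ij}^u\|^2+\|\vw_{ji}^u\|^2}{b}\Big).
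\]
Assumption~\ref{ass:budget} gives $A_e((0,t])\le\rho_e(t+B)$.

\subsection{The Held--Karp Index}
The \emph{Held--Karp index} of the network is the common value of two dual linear programs:
\begin{align}
h&:=\min_{\pi\ge0}\Big\{\sum_{e\in E}\rho_e\pi_e:\ \sum_{e\in\partial S}\pi_e\ge1\ \text{for all cuts }S\Big\}\label{eq:primal}\\
&\phantom{:}=\max_{y\ge0}\Big\{\sum_S y_S:\ \sum_{S:\,e\in\partial S}y_S\le\rho_e\ \text{for all }e\in E\Big\}.\label{eq:dual}
\end{align}
For $n\ge3$, the number $2h$ is the Held--Karp lower bound on the shortest traveling salesman tour in the shortest-path metric with link lengths $\rho_e$ \cite{heldkarp,goemans}. We use this fact only for the name.

In \eqref{eq:dual}, $y_S$ is the fraction of time for which the cut $S$ is severed. Programs of this type also bound the probability of disconnection when failures have unknown dependence \cite{zemel}. Two things must be shown to link $h$ to optimization. The first is that \emph{every} cut is an obstacle to minimizing some objective, in whatever order the cuts occur. The second is that noise, which can forge messages, does no more harm than silence.

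\section{Rateless Flooding SGD ({\algoname}) Algorithm}\label{sec:algo}
The algorithm is built in three steps. We choose a gradient recursion with short messages, design a code that carries a message across one link, and then let the agents relay messages without acknowledgments. Let $\epsilon$ be the target squared gradient norm and $T$ the horizon. With $L,\Delta,\sigma$ as in Section~\ref{sec:analysis}, set
\begin{equation}\label{eq:params}
\begin{aligned}
K&=\lceil100L\Delta/\epsilon\rceil, & \tau&=1+\lfloor100\sigma^2/(n\epsilon)\rfloor,\\
\zeta&=\tfrac15\sqrt{\epsilon/d}, & \lambda&=\ln(60|E|T).
\end{aligned}
\end{equation}

\vspace{.2cm}
\noindent{\bf Step 1. Quantized Differences.}
Start from $\vx^0={\bf 0}$ and $\vq_i^{-1}={\bf 0}$. In step $r=0,\dots,K-1$, agent $i$ averages $\tau$ fresh stochastic gradients at $\vx^r$ to obtain $\vg_i^r$. It rounds $\vg_i^r/\zeta$ to a nearest point $\vq_i^r\in\mathbb Z^d$. The messages and the next iterate are
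\begin{equation}\label{eq:recursion}
\vmu_i^r=\vq_i^r-\vq_i^{r-1},\qquad
\vx^{r+1}=\vx^r-\frac{\zeta}{2Ln}\sum_{i=1}^n\vq_i^r .
\end{equation}
Sending differences is the familiar device of \cite{choco,ef21,ticopd}. The output is $\vx^{\sf R}$ for a common index ${\sf R}$, uniform on $\{0,\dots,K-1\}$ and independent of the samples.

A \emph{record} is a triple $(r,a,\vmu)\in\{0,\dots,K-1\}\times V\times\mathbb Z^d$. It is \emph{genuine} if $\vmu=\vmu_a^r$. Its length is
\[
\len(r,a,\vmu):=\ln(nK)+d+\|\vmu\|_1 .
\]
The length of a finite set $D$ of records is the sum of their lengths. Since $\sum_{m\in\mathbb Z}\exp(-|m|)<\exp(1)$, the numbers $\exp(-\len)$ add up to at most one over all records. Expanding $\prod(1+\exp(-\len))$ therefore gives
\begin{equation}\label{eq:kraft}
\textstyle\sum_D\exp(-\len D)\le\exp(1).
\end{equation}

\vspace{.2cm}
\noindent{\bf Step 2. A Code That Turns Noise into Delay.}
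For each direction $(i,j)$ of each link, each round $t$ and each finite set $D$ of records, the key contains an independent uniform vector $\vc_{ij}^t(D)\in\{\pm1\}^b$. To send $D$ in round $t$, agent $i$ transmits $\vc_{ij}^t(D)$. Agent $j$ gives every candidate $D$ the score
\begin{equation}\label{eq:score}
X_{ij}^t(D):=\tfrac12\big(b-\|\vr_{ij}^t-\vc_{ij}^t(D)\|^2\big)
\end{equation}
if the link is up, and zero otherwise. It \emph{accepts} $D$ at the end of round $t$ if
\begin{equation}\label{eq:test}
\max_{0\le s<t}\ \sum_{u\in(s,t]}X_{ij}^u(D)\ge\lambda+\len D .
\end{equation}
If $i$ sends $D$ throughout an interval $I$ over $e=\{i,j\}$, then
\begin{equation}\label{eq:exchange}
\sum_{u\in I}X_{ij}^u(D)\ge\frac b2\big(|I|-A_e(I)\big).
\end{equation}
So each extra round of delay costs the disturbance one unit of damage. No code can charge more, since the noise $\vw_{ij}^t=-\vm_{ij}^t$ erases a round at that price. Keyed rateless codes for channels without a statistical model go back to \cite{sarwate,lomnitz}, and the maximum in \eqref{eq:test} is Page's cumulative sum test \cite{page}. The property we need from this version is the exact constant in \eqref{eq:exchange}.

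\vspace{.2cm}
\noindent{\bf Step 3. {\algoname} Algorithm.}
An agent has \emph{completed} step $r$ once it holds all $n$ records of each of the steps $0,\dots,r$. It can then compute $\vx^{r+1}$. Its \emph{digest} is the set of records it holds from its last completed step onward, or all its records if it has completed no step. Every agent always sends its current digest on all its links; see Algorithm~\ref{alg:main}.

\begin{algorithm}[t]
\caption{{\algoname} at agent $i$}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} horizon $T$, parameters \eqref{eq:params}, key, index ${\sf R}$.
\FOR{$t=1,\dots,T$}
\STATE If $\vx^r$ is known for some $r<K$ and the agent's own record of step $r$ does not exist yet, query the oracle at $\vx^r$.
\STATE Send $\vc_{ij}^t(D)$ to each neighbor $j$, where $D$ is the digest at the start of the round.
\STATE Store the records of every set that passes \eqref{eq:test} on an incoming link.
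\STATE If this was the $\tau$th query at $\vx^r$, store $(r,i,\vmu_i^r)$.
\STATE On completing a step, apply \eqref{eq:recursion}.
\ENDFOR
\STATE {\bf Output:} $\vx^{\sf R}$, or ${\bf 0}$ if it is unknown or if two stored records conflict.
\end{algorithmic}
\end{algorithm}

\begin{remark}
A sender never waits for an acknowledgment and never commits to a route. As a result, whenever a record is held up inside a set $S$, every link of $\partial S$ is carrying it, and all of them must be damaged at once. Routing along a fixed spanning tree would replace $h$ by the total length of that tree, which can be almost twice as large.
\end{remark}

\section{Convergence analysis}\label{sec:analysis}
This section bounds the running time of {\algoname} and shows that no protocol does essentially better. We impose the usual conditions on the objective and the oracles.

\begin{assumption}\label{ass:smooth}
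Each $f_i$ has an $L$-Lipschitz gradient, and $\frac1n\sum_{i=1}^n(f_i({\bf 0})-\inf f_i)\le\Delta$, where $L,\Delta>0$.
\end{assumption}
\begin{assumption}\label{ass:oracle}
A query of agent $i$ at $\vx$ returns a vector $\vg_i(\vx;\xi)$ with mean $\nabla f_i(\vx)$ and $\EE\|\vg_i(\vx;\xi)-\nabla f_i(\vx)\|^2\le\sigma^2$. Each query uses a fresh independent sample $\xi$.
\end{assumption}

A protocol \emph{succeeds in $T$ rounds} if, for all disturbances, objectives and oracles obeying Assumptions~\ref{ass:budget}, \ref{ass:smooth} and \ref{ass:oracle}, with probability at least $2/3$ all agents output after round $T$ the same point $\vx$, and $\|\nabla f(\vx)\|^2\le\epsilon$. Let $T^\star$ be the least $T$ for which some protocol succeeds. Put
\[
\kappa:=\frac{L\Delta}{\epsilon},\qquad \Tsgd:=\kappa\Big(1+\frac{\sigma^2}{n\epsilon}\Big).
\]
The latter is the order of the number of rounds that minibatch SGD takes when communication is free.

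\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ with the following property. Fix $G$, $(p_e,\nu_e)_{e\in E}$, $B$, $\omega$, $L$, $\Delta$ and $\sigma$. There are $\epsilon_0,d_0>0$ such that, for all $\epsilon\le\epsilon_0$ and $d\ge d_0/\epsilon^2$,
\begin{align}
T^\star&\ge c\,\Tsgd\;\Sigma_h\Big(\frac{c\kappa}{n|E|}\Big),\label{eq:lower}\\
T^\star&\le C\big(\Tsgd+n^5\omega\kappa+hB\big)\;\Sigma_h\Big(\frac{Cn^2\kappa}{1-\bar\rho}\Big).\label{eq:upper}
\end{align}
The bound \eqref{eq:upper} is attained by {\algoname}, for which $\kappa\ge1$ and $d\ge\lambda$ suffice.
\end{theorem}

\begin{remark}
The lower bound holds for every bandwidth $b$, and even if only one agent has to find a stationary point. It uses a fixed schedule of faults, which may be announced to the agents in advance. If all $\nu_e=0$, that schedule is an ordinary deterministic sequence of subgraphs of $G$.
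\end{remark}

We now read off the three phases as $\epsilon\to0$. They are collected in Table~\ref{tab:summary}.

\paragraph{Below the Threshold ($h<1$)}
Both series tend to $1/(1-h)$. For $\sigma>0$ and small $\epsilon$ we obtain
\begin{equation}\label{eq:sub}
T^\star=\Theta\Big(\frac{L\Delta\sigma^2}{(1-h)\,n\,\epsilon^2}\Big),
\end{equation}
where the hidden constants are universal. Linear speedup thus survives arbitrary outages and biased, signal-dependent noise. The topology and the quality of the links enter the leading term only through $1-h$, and compression does not enter it.

\paragraph{At the Threshold ($h=1$)}
Both series are of order $1/\epsilon$. Hence $T^\star=\Theta(\epsilon^{-3})$ if $\sigma>0$ and $T^\star=\Theta(\epsilon^{-2})$ if $\sigma=0$, with constants that depend on the fixed data. The resulting rate $T^{-1/3}$ has the same exponent as the rates of \cite{dimix,ticopd}. The causes differ, and our bound makes no claim about their zero-mean models.

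\paragraph{Above the Threshold ($h>1$)}
Now $\ln T^\star=\Theta(1/\epsilon)$, even with exact gradients. No protocol has a polynomial rate, although each link by itself is usable. For failures without noise, TiCoPD keeps the rate $1/\sqrt{nT}$ at these same frequencies when rounds are independent \cite{ticopd}. Some assumption beyond the frequencies is therefore necessary for that rate exactly when $h\ge1$.

\begin{table}[t]
\centering
\begin{tabular}{c c c}
\toprule
Index & Exact gradients & Stochastic gradients\\
\midrule
$h<1$ & $\Theta(\epsilon^{-1})$ & $\Theta(\epsilon^{-2})$\\
$h=1$ & $\Theta(\epsilon^{-2})$ & $\Theta(\epsilon^{-3})$\\
$h>1$ & $\exp(\Theta(1/\epsilon))$ & $\exp(\Theta(1/\epsilon))$\\
\bottomrule
\end{tabular}
\vspace{.2cm}
\caption{The optimal number of rounds $T^\star$ on a fixed network.}\label{tab:summary}\vspace{-.4cm}
\end{table}

The exponential lower bound uses outages of growing length. The next theorem shows that the threshold is present without them. Let $T_B^\star$ be defined like $T^\star$, with \eqref{eq:budget} imposed on \emph{every} interval $I$. Then $B$ limits the length of a burst.

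\begin{theorem}\label{thm:burst}
Fix the data of Theorem~\ref{thm:main} other than $B$. There are $\epsilon_0,d_0>0$ such that, for all $B\ge0$, $\epsilon\le\epsilon_0$ and $d\ge d_0\epsilon^{-1}\ln(B+1/\epsilon)$,
\[
T_B^\star=\begin{cases}\Theta(\Tsgd+B)&\text{if }0<h<1,\\ \Theta(\Tsgd+\kappa B)&\text{if }h\ge1.\end{cases}
\]
The hidden constants do not depend on $\epsilon$, $B$ or $d$.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:burst}. Finally, the secret key is not what sets the threshold.

\begin{theorem}\label{thm:keyless}
Fix the data of Theorem~\ref{thm:main}, and let $h<1$. There is a protocol without a key that succeeds in ${\cal O}(\epsilon^{-2}\ln(1/\epsilon))$ rounds as $\epsilon\to0$, uniformly in $d$. This holds even if the disturbance sees the entire state of every agent at all times.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:keyless}. The lower bound \eqref{eq:lower} applies to such protocols as well, so this order is optimal up to the logarithm when $\sigma>0$. The constant depends on the network, and we do not claim linear speedup here.

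\subsection{Proof outline of Theorem~\ref{thm:main}}
We begin with the upper bound. Assume $T\ge K$ and $d\ge\lambda$, so that also $d\ge\ln(nK)$. The first lemma concerns the recursion \eqref{eq:recursion} alone.

\begin{lemma}\label{lem:sgd}
With probability at least $0.82$, we have $\|\nabla f(\vx^{\sf R})\|^2\le\epsilon$ and the genuine records have total length at most $60n^2Kd$.
\end{lemma}
\noindent The proof is in Appendix~\ref{app:sgd}. Next, noise is unlikely to forge a message.

\begin{lemma}\label{lem:forge}
For every disturbance, with probability at least $0.9$, no set $D$ is accepted on a direction $(i,j)$ during $(0,T]$ unless $i$ has already sent $D$ to $j$.
\end{lemma}
\noindent The proof is in Appendix~\ref{app:forge}. Index the samples by agent, step and position in the minibatch, so that \eqref{eq:recursion} is defined independently of the network. On the event of Lemma~\ref{lem:forge}, induction on the rounds shows that every stored record is genuine. The disturbance then affects only the timing, which is described by the next lemma. Put
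\[
W:=K(\tau+726\,n^5\omega).
\]

\begin{lemma}\label{lem:partition}
Suppose that the events of Lemmas~\ref{lem:sgd} and \ref{lem:forge} hold, and that some agent has not completed step $K-1$ after round $T$. Then $(0,T]$ can be partitioned into at most $n^2K$ intervals $I$, each with a cut $S_I$ and a number $\beta_I\ge0$, such that
\begin{equation}\label{eq:partition}
|I|\le\beta_I+\min_{e\in\partial S_I}A_e(I),\qquad\sum_I\beta_I\le W.
\end{equation}
\end{lemma}
\noindent The proof is in Appendix~\ref{app:partition}. Pricing the damage with an optimal solution of \eqref{eq:primal} bounds the length of any such partition.

\begin{lemma}\label{lem:account}
Under Assumption~\ref{ass:budget}, a partition as in Lemma~\ref{lem:partition} can exist only if
\begin{equation}\label{eq:account}
T\le2(W+hB)\,\Sigma_h\big(n^2K/(1-\bar\rho)\big).
\end{equation}
\end{lemma}
\noindent The proof is in Appendix~\ref{app:account}. Take $T$ to be the least integer that violates \eqref{eq:account}. With probability at least $0.72$, all agents complete all steps and output an $\epsilon$-stationary point. Since $K\le101\kappa$, this proves \eqref{eq:upper}. Here $\lambda={\cal O}(1/\epsilon)$, so the condition $d\ge\lambda$ follows from $d\ge d_0/\epsilon^2$.

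We turn to the lower bound. A direction $(i,j)$ is \emph{silenced} in a round if the link is down or the signal is \emph{cancelled}, that is, $\vw_{ij}^t=-\vm_{ij}^t$. A cancellation uses at most one unit of the noise budget in \eqref{eq:budget}. A \emph{schedule} is a disturbance whose outages and cancellations are fixed in advance and which adds no other noise. An interval is \emph{blocked} if there is a cut $S$ such that every direction leaving $S$ is silenced throughout it. The next lemma says that a blocked interval, however long, is worth only ${\cal O}(n)$ gradient steps.

\begin{lemma}\label{lem:hard}
There is a universal constant $c_0\in(0,1)$ with the following property. Let
\[
K_0=\lfloor c_0\kappa\rfloor\ge n,\quad \tau_0=1+\Big\lfloor\frac{c_0\sigma^2}{n\epsilon}\Big\rfloor,\quad T_0=K_0\tau_0 .
\]
Fix a schedule under which the rounds $t$ with $T_0<t\le T$ split into at most $K_0/n$ blocked intervals. Let $d\ge30K_0\ln(10nK_0(T+1))$. For every protocol there are objectives and oracles obeying Assumptions~\ref{ass:smooth} and \ref{ass:oracle} such that, with probability at least $0.7$, every output $\vx$ after round $T$ has $\|\nabla f(\vx)\|^2>\epsilon$.
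\end{lemma}
\noindent The proof is in Appendix~\ref{app:hard}. An optimal solution of \eqref{eq:dual} supplies the schedule.

\begin{lemma}\label{lem:schedule}
Let $\gamma$ be the largest $1/\nu_e$ with $\nu_e>0$, or zero if there is none. Let $T_0\ge2\gamma+4|E|$ and $Z\ge0$ be integers. There is a schedule obeying Assumption~\ref{ass:budget} under which at most $2|E|Z$ consecutive blocked intervals cover $(T_0,T']$, where $T'\ge\frac12T_0\Sigma_h(Z)$.
\end{lemma}
\noindent The proof is in Appendix~\ref{app:schedule}. For small $\epsilon$, apply Lemma~\ref{lem:schedule} with $Z=\lfloor K_0/(2n|E|)\rfloor$, and then Lemma~\ref{lem:hard} with $T=\lceil\frac12T_0\Sigma_h(Z)\rceil$. Both $K_0$ and $\ln T$ are ${\cal O}(1/\epsilon)$, so $d\ge d_0/\epsilon^2$ is large enough. Thus no protocol succeeds in $T$ rounds. None succeeds in fewer, since agents can always wait. As $K_0\ge c_0\kappa/2$ and $T_0\ge c_0^2\Tsgd/4$, this proves \eqref{eq:lower} and completes the proof of Theorem~\ref{thm:main}.

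\section{Examples}\label{sec:examples}
\subsection{Trees and Rings}
In a tree every link is the boundary of a cut, so $h=\sum_e\rho_e$. Efficient optimization is governed by the total unreliability, and the shape of the tree is irrelevant.

In a ring the constraints of \eqref{eq:primal} reduce to $\pi_e+\pi_{e'}\ge1$ for distinct links. An optimal solution gives one link a price $a\le1/2$ and all others the price $1-a$. The cost is linear in $a$, so
\[
\textstyle h=\min\big\{\frac12\sum_e\rho_e,\ \sum_e\rho_e-\max_e\rho_e\big\}.
\]

\subsection{Links of Equal Quality}
Let $\rho_e=\rho$ for all $e$. Taking $y_{\{i\}}=\rho/2$ in \eqref{eq:dual}, and a spanning tree in \eqref{eq:primal}, gives
\[
n\rho/2\le h\le(n-1)\rho .
\]
If $G$ has a Hamiltonian cycle, the prices $1/2$ on that cycle show that $h=n\rho/2$. So the complete graph has the same threshold as the ring. On both, the critical failure frequency without noise is $2/n$, and the critical signal-to-noise ratio without failures is $n$. For $100$ fully connected agents, these are $2\%$ downtime and $20$\,dB. Slightly above $2\%$ downtime, any two agents can still talk directly almost all the time, yet the optimal rate is $1/\ln T$.

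\section{Conclusion}\label{sec:conclusion}
When links are described only by their failure frequency and noise power, the Held--Karp index $h$ determines the complexity of decentralized non-convex optimization. The centralized rate is retained with effective horizon $(1-h)T$ for $h<1$. It degrades to $T^{-1/3}$ at $h=1$ and to $1/\ln T$ beyond. Our bounds count rounds only. The decoders search exhaustively and the key of {\algoname} is large, so a computationally efficient code with the same threshold remains to be found. The polynomial factors of $n$ in \eqref{eq:lower} and \eqref{eq:upper}, which do not affect \eqref{eq:sub}, do not match and have not been optimized.

\appendices
\section{Proof of Lemma~\ref{lem:sgd}}\label{app:sgd}
Write $\hat\vg^r=\frac\zeta n\sum_i\vq_i^r$. Rounding moves each $\vg_i^r$ by at most $\zeta\sqrt d/2=\sqrt\epsilon/10$. The sampling error of $\frac1n\sum_i\vg_i^r$ has second moment at most $\sigma^2/(n\tau)\le\epsilon/100$. Hence $\EE\|\hat\vg^r-\nabla f(\vx^r)\|^2\le\epsilon/25$. By smoothness,
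\begin{multline*}
4L\big(f(\vx^{r+1})-f(\vx^r)\big)\\
\le\|\hat\vg^r-\nabla f(\vx^r)\|^2-\|\nabla f(\vx^r)\|^2-\tfrac12\|\hat\vg^r\|^2 .
\end{multline*}
Assumption~\ref{ass:smooth} implies $f({\bf 0})-\inf f\le\Delta$. Summing over $r$,
\begin{equation}\label{eq:descent}
\sum_{r<K}\EE\big[\|\nabla f(\vx^r)\|^2+\tfrac12\|\hat\vg^r\|^2\big]\le4L\Delta+\frac{K\epsilon}{25}\le\frac{2K\epsilon}{25}.
\end{equation}
By Markov's inequality, $\|\nabla f(\vx^{\sf R})\|^2>\epsilon$ has probability at most $0.08$.

For the lengths, put $\vg_i^{-1}={\bf 0}$. Then
\[
\|\vmu_i^r\|_1\le d+5d\,\|\vg_i^r-\vg_i^{r-1}\|/\sqrt\epsilon .
\]
We bound $\frac1n\sum_{i,r}\EE\|\vg_i^r-\vg_i^{r-1}\|$ by three contributions.
\begin{itemize}
\item The initial gradients contribute $\frac1n\sum_i\|\nabla f_i({\bf 0})\|\le\sqrt{2L\Delta}\le K\sqrt\epsilon/5$.
\item The changes of the exact gradients contribute at most $\frac12\sum_r\EE\|\hat\vg^r\|\le K\sqrt\epsilon/5$, by \eqref{eq:descent} and Cauchy--Schwarz.
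\item The sampling errors contribute at most $2K\sigma/\sqrt\tau\le K\sqrt{n\epsilon}/5$.
\end{itemize}
Since $\ln(nK)\le d$, the expected total length is at most $nKd(5+\sqrt n)\le6n^2Kd$. It exceeds $60n^2Kd$ with probability at most $0.1$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:forge}}\label{app:forge}
Fix $(i,j)$, $D$ and $s<T$. Let $\theta$ be the first round in which $i$ sends $D$ to $j$. Whether $u<\theta$ is determined before round $u$. If $u<\theta$, then $\vc=\vc_{ij}^u(D)$ is independent of the earlier rounds and of the signals and faults of round $u$. If the link is up, then $X_{ij}^u(D)=\langle\vr,\vc\rangle-\|\vr\|^2/2$ with $\vr=\vr_{ij}^u$. Averaging over $\vc$ gives
\[
\EE_{\vc}\exp\big(X_{ij}^u(D)\big)=\exp(-\|\vr\|^2/2)\prod_{l=1}^b\cosh(r_l)\le1 .
\]
If the link is down, the score is zero. Therefore $\exp(\sum_{u\in(s,t],\,u<\theta}X_{ij}^u(D))$, $t\ge s$, is a nonnegative supermartingale that starts at one. By Ville's inequality, it reaches $\exp(\lambda+\len D)$ with probability at most $\exp(-\lambda-\len D)$. Sum over the $2|E|$ directions, the $T$ values of $s$ and all $D$. By \eqref{eq:kraft}, the total is at most $2\exp(1)/60<0.1$. \hfill$\square$

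\section{Proof of Lemma~\ref{lem:partition}}\label{app:partition}
Let $t_r$ be the first round after which all agents have completed step $r$, with $t_{-1}=0$ and $t_r=\infty$ if there is none. All intervals below are intersected with $(0,T]$, and empty ones are dropped. They cover $(0,T]$ because $t_{K-1}>T$.

For each $r$, take $(t_{r-1},t_{r-1}+\tau]$ as one interval, with $\beta_I=\tau$ and any cut. At its end every agent holds its own record of step $r$.

Now consider a round in $(t_{r-1}+\tau,t_r]$. Let $a$ be the smallest agent whose record of step $r$ is not held by everyone at the start of the round, and let $S$ be the set of its holders. Then $S$ is a cut. Over time $a$ never decreases, and $S$ only grows while $a$ is fixed. So these rounds split into at most $n(n-1)$ intervals on which $(a,S)$ is constant. In total there are at most $n^2K$ intervals.

Fix one such interval $I$, put $S_I=S$, and let $e=\{i,j\}$ with $i\in S$ and $j\notin S$. At the start of each round of $I$, agent $j$ has not completed step $r$. It has therefore created no record of step $r+1$, nobody has completed step $r+1$, and no record of a later step exists. Agent $i$ has completed all steps before $r$. Hence its digest contains $(r,a,\vmu_a^r)$ and consists of records of steps $r-1$, $r$ and $r+1$. Let $\ell_r$ be the total length of the genuine records of these three steps.

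The digest changes only when $i$ gains a record of step $r$ or $r+1$. Thus $I$ splits into at most $2n$ stretches $(s,s']$ on which $i$ sends a fixed set $D$. Agent $j$ has not accepted $D$ by the end of round $s'-1$. By \eqref{eq:test} and \eqref{eq:exchange},
\[
\tfrac b2\big(s'-1-s-A_e((s,s'])\big)\le\lambda+\ell_r ,
\]
which also holds trivially if $s'=s+1$. Summing over the stretches gives $|I|\le A_e(I)+\beta_I$ with
\[
\beta_I:=2n\big(1+2(\lambda+\ell_r)/b\big).
\]
Finally, $\lambda\le d\le\omega b$ and $\sum_r\ell_r\le180n^2Kd$. Therefore
\[
\textstyle\sum_I\beta_I\le K\tau+2n^3K(1+2\omega+360n^2\omega)\le W ,
\]
as required. \hfill$\square$

\section{Proof of Lemma~\ref{lem:account}}\label{app:account}
Let $\pi$ be optimal in \eqref{eq:primal}. Put $U=W+hB$ and $Z=n^2K/(1-\bar\rho)$. For any nonnegative numbers $a_e$ and any cut $S$, feasibility of $\pi$ gives
\begin{equation}\label{eq:price}
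\min_{e\in\partial S}a_e\le\sum_{e\in E}\pi_ea_e .
\end{equation}
Let $s$ be an endpoint of the partition, and let $W_s$ be the sum of the $\beta_I$ over the intervals inside $(0,s]$. By \eqref{eq:partition} and \eqref{eq:price},
\begin{equation}\label{eq:spent}
\textstyle s\le W_s+\sum_e\pi_eA_e((0,s]).
\end{equation}
The unspent budget of link $e$ is $a_e:=\rho_e(s+B)-A_e((0,s])\ge0$. By \eqref{eq:spent},
\[
\textstyle\sum_e\pi_ea_e\le W_s+hB+(h-1)s .
\]
Let $I=(s,s']$ be the next interval. By \eqref{eq:price}, some $e\in\partial S_I$ has $a_e$ at most the last bound. Assumption~\ref{ass:budget} gives $A_e(I)\le a_e+\bar\rho|I|$. Since $W_s+\beta_I\le W$, \eqref{eq:partition} yields
\begin{equation}\label{eq:growth}
(1-\bar\rho)|I|\le U+(h-1)s .
\end{equation}

If $h=1$, summing \eqref{eq:growth} gives $T\le UZ\le U\Sigma_1(Z)$.

If $h<1$, the same sum gives $T\le UZ$, and \eqref{eq:spent} at $s=T$ gives $T\le U/(1-h)$. The claim follows from
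\[
\Sigma_h(Z)\ge\frac{1-\exp(-(1-h)Z)}{1-h}\ge\frac12\min\Big\{Z,\frac1{1-h}\Big\}.
\]

If $h>1$, then by \eqref{eq:growth} each interval multiplies $U+(h-1)s$ by at most $1+\frac{h-1}{1-\bar\rho}$. By Bernoulli's inequality, this factor is at most $h^{1/(1-\bar\rho)}$. Hence $T\le U(h^Z-1)/(h-1)\le U\Sigma_h(Z)$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}
We use a chain of hidden directions that must be discovered in order, following \cite{carmon,arjevani23}, and we give consecutive terms to different agents, following \cite{arjevani15,lu}. In our chain, gradient noise protects the first part, and the schedule decides who owns the terms of the second part.

\emph{The objective.}
Fix smooth, nonincreasing, compactly supported functions $\chi,\psi:[0,\infty)\to[0,\infty)$ that are constant near zero. Choose them with $\chi=1$ on $[0,\frac14]$, $\chi=0$ on $[\frac12,\infty)$ and $\psi'\le-1$ on $[\frac14,3]$. The function $\Phi({\bf u},{\bf v})=\chi(\|{\bf u}\|)\psi(\|{\bf v}\|)$ has value, gradient norm and Hessian norm at most a constant $C_1\ge1$, whatever the dimension.

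Let $I_1,\dots,I_N$ be the blocked intervals in order, with cuts $S_1,\dots,S_N$. Possibly $N=0$. Put
\[
K_1=K_0+\lceil\log_2n\rceil,\quad M=K_1+2N\le3K_0,
\]
and $q=\lfloor d/M\rfloor$. Split the first $Mq$ coordinates of $\vy\in\RR^d$ into blocks $\vy_1,\dots,\vy_M\in\RR^q$. Define
\[
R_m=\min\{n,2^{(m-K_0)_+}\},\qquad\vz_m=\vy_m/R_m .
\]
Then $R_{m-1}\le R_m\le2R_{m-1}$ and $\sum_{m=1}^MR_m\le K_0+3n+2Nn\le6K_0$.

Draw independent \emph{secrets} $\vs_1,\dots,\vs_M$ uniformly from $\{\pm q^{-1/2}\}^q$, and put $\vz_0=\vs_0={\bf 0}$. For $m\le K_1$, let $\alpha_{im}=1$ for all $i$. For $a=1,\dots,N$, let $m_a=K_1+2a-1$. Choose one agent in $S_a$ to own the index $m_a$, and one agent outside $S_a$ to own $m_a+1$. For these indices, let $\alpha_{im}=n$ if $i$ is the owner and $\alpha_{im}=0$ otherwise. Thus $\frac1n\sum_i\alpha_{im}=1$ and $\alpha_{im}\le R_m$. Set
\begin{multline*}
F_i(\vy)=\sum_{m=1}^M\frac{R_m}2(\|\vz_m\|-1)_+^2\\
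-\sum_{m=1}^M\alpha_{im}R_m\Phi(\vz_{m-1}-\vs_{m-1},\vz_m-\vs_m).
\end{multline*}
We call the $m$th summand of the second sum \emph{term $m$}.

The first sum has a $1$-Lipschitz gradient. Term $m$ has Hessian norm at most $C_1\alpha_{im}R_m/R_{m-1}^2\le4C_1$, and terms of equal parity involve disjoint blocks. So $\nabla F_i$ is Lipschitz with constant $C_2=1+8C_1$. Define
\[
f_i(\vx)=\frac{4C_2\epsilon}{L}F_i(\vy),\qquad\vy=\frac{L\vx}{2C_2\sqrt\epsilon}.
\]
Then $\nabla f_i(\vx)=2\sqrt\epsilon\,\nabla F_i(\vy)$ is $L$-Lipschitz in $\vx$. Since $F_i({\bf 0})\le0$ and $F_i\ge-C_1\sum_m\alpha_{im}R_m$, the average of $f_i({\bf 0})-\inf f_i$ is at most $24C_1C_2K_0\epsilon/L$. We take $c_0=1/(24C_1C_2)$, so Assumption~\ref{ass:smooth} holds. Note that $c_0\le1/(64C_1^2)$.

\emph{Stationary points.}
Say that a point \emph{hits} $m$ if $\|\vz_m-\vs_m\|<\frac12$. We claim that $\|\nabla f\|^2\ge4\epsilon$ at every point that does not hit $M$.

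Let $m$ be the first index with $\|\vz_m-\vs_m\|>\frac14$. The factor $\chi$ in term $m$ equals one. As $\chi,\psi$ are nonnegative and nonincreasing, block $m$ of the gradient of $\frac1n\sum_iF_i$ has the form
\[
\vartheta\,\frac{\vz_m-\vs_m}{\|\vz_m-\vs_m\|}+(\|\vz_m\|-1)_+\frac{\vz_m}{\|\vz_m\|},
\]
where $\vartheta\ge-\psi'(\|\vz_m-\vs_m\|)\ge0$. The second vector is zero unless $\|\vz_m\|>1$, and in that case $\langle\vz_m-\vs_m,\vz_m\rangle\ge0$. So the sum is at least as long as each of the two vectors. If $\|\vz_m\|\le2$, then $\vartheta\ge1$. Otherwise the second vector has norm at least one. This proves the claim.

A hit forces $\langle\vs_m,\vz_m/\|\vz_m\|\rangle>\sqrt3/2$. By Hoeffding's inequality, a point independent of $\vs_m$ hits $m$ with probability at most
\begin{equation}\label{eq:hit}
\exp(-3q/8).
\end{equation}

\emph{The oracles.}
At a query point, let $m^*$ be the largest index that it hits, or zero if there is none. The oracle returns $\nabla f_i$ plus independent ${\cal N}(0,\sigma^2/(2q))$ noise on each coordinate of blocks $m^*$ and $m^*+1$, as far as these blocks exist. Assumption~\ref{ass:oracle} holds.

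The \emph{level-$\ell$ oracle} drops the terms $m>\ell$ and computes $m^*$ among the indices below $\ell$ only. It has two properties.
\begin{itemize}
\item It agrees with the true oracle at every point that hits no index $m\ge\ell$, because the dropped terms have zero gradient there.
\item It does not depend on $\vs_m$ for $m>\ell$, and it depends on $\vs_\ell$ only through term $\ell$.
\end{itemize}

\emph{An auxiliary run.}
Run the protocol under the given schedule with the following levels. In a round $t\le T_0$, every agent has level $\lceil t/\tau_0\rceil$. During $I_a$, the agents in $S_a$ have level $m_a+1$ and the others have level $m_a$.

Call the run \emph{bad} if some query hits an index at least as large as its level, or if some output hits $M$. Couple the auxiliary and true runs through the same key and Gaussian variables. If the auxiliary run is not bad, the two coincide by induction on the rounds, and no output is $\epsilon$-stationary. We show that each forbidden hit has probability at most $\exp(-q/8)$ in the auxiliary run.

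Consider first a query during $I_a$. Up to the end of $I_a$, no oracle depends on $\vs_m$ for $m>m_a$, since the owner of term $m_a+1$ has level at most $m_a$. So the query is independent of these secrets. Before $I_a$, no oracle depends on $\vs_{m_a}$. During $I_a$, the oracles outside $S_a$ do not depend on it either, because they have level $m_a$ and do not own term $m_a$. These agents receive from $S_a$ only a fixed pattern of outages and zeros. Their queries are therefore independent of $\vs_{m_a}$ too. Thus \eqref{eq:hit} applies to all forbidden hits during $I_a$. It also applies to the outputs, since the entire run is independent of $\vs_M$.

Now consider a query of level $\ell$ in a round $t\le T_0$. It is independent of $\vs_m$ for $m>\ell$. It depends on $\vs_\ell$ only through the at most $n(\tau_0-1)$ answers of level $\ell$ given in earlier rounds. If $\tau_0=1$, then \eqref{eq:hit} applies. Otherwise $\sigma>0$, and we compare with a reference run in which term $\ell$ is dropped from those answers. In the reference run \eqref{eq:hit} applies.

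Condition on the secrets. Term $\ell$ shifts the mean of an answer by a vector of norm at most $2C_1\sqrt\epsilon$, supported on blocks $\ell-1$ and $\ell$. Whenever the shift is nonzero, $m^*=\ell-1$, so these blocks carry the Gaussian noise. The likelihood ratio of one answer thus has conditional second moment at most $\exp(8C_1^2q\epsilon/\sigma^2)$ under the reference run. The likelihood ratio of all these answers has second moment at most $\exp(8C_1^2c_0q)\le\exp(q/8)$. By Cauchy--Schwarz and \eqref{eq:hit}, the query hits $\ell$ with probability at most $\exp(-q/8)$.

The condition on $d$ gives $q\ge8\ln(10nK_0(T+1))$. The run is therefore bad with probability at most $n(T+1)M\exp(-q/8)\le0.3$. This is an average over the secrets, so it holds for some fixed choice of them. \hfill$\square$

\section{Proof of Lemma~\ref{lem:schedule}}\label{app:schedule}
Take a basic optimal solution of \eqref{eq:dual}. It has at most $|E|$ nonzero entries. Replace each $y_S$ by $(y_S+y_{V\setminus S})/2$. The new weights have at most $2|E|$ nonzero entries and sum to $h$. For each direction $(i,j)$ of each link $e$, they satisfy
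\begin{equation}\label{eq:directed}
\textstyle\sum_{S:\,i\in S,\,j\notin S}y_S\le\rho_e/2 .
\end{equation}

Given numbers $0=H_0\le H_1\le\cdots$, \emph{sweep} $z$ visits the cuts of positive weight in a fixed order. It silences the directions leaving $S$ for $\lfloor y_SH_z\rfloor-\lfloor y_SH_{z-1}\rfloor$ consecutive rounds. On each direction we interleave outages and cancellations so that, for every $u$, its first $u$ silencings consist of
\begin{equation}\label{eq:split}
\lfloor up_e/\rho_e\rfloor\text{ outages and }\lceil2u\nu_e/\rho_e\rceil\text{ cancellations.}
\end{equation}
These two numbers add up to $u$. A link with $\rho_e=0$ is never silenced, by \eqref{eq:directed}.

Up to the end of sweep $z$, each direction of $e$ is silenced at most $\rho_eH_z/2$ times. So $e$ is down at most $p_eH_z$ times, and each direction suffers at most $\lceil\nu_eH_z\rceil\le\nu_e(H_z+\gamma)$ cancellations.

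Leave the first $T_0$ rounds undisturbed, and then perform sweeps $1,\dots,Z$ with
\[
H_z=\tfrac12T_0+hH_{z-1}=\tfrac12T_0\Sigma_h(z-1).
\]
The number of rounds that precede sweep $z$ is
\[
T_0+\sum_S\lfloor y_SH_{z-1}\rfloor\ge T_0+hH_{z-1}-2|E|\ge H_z+\gamma .
\]
Hence \eqref{eq:budget} holds at all times, even with $B=0$. The same computation at $z=Z+1$ shows that the last sweep ends at a time $T'\ge H_{Z+1}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:burst}}\label{app:burst}
All horizons in this proof are polynomial in $B+1/\epsilon$. The stated condition on $d$ thus covers both $d\ge\lambda$ and the condition of Lemma~\ref{lem:hard}.

For $h<1$, the upper bound is \eqref{eq:upper}. For $h\ge1$, insert $A_e(I)\le\bar\rho(|I|+B)$ into \eqref{eq:partition} and sum over the intervals. This gives $(1-\bar\rho)T\le W+n^2KB$, so {\algoname} succeeds for any larger $T$.

Lemma~\ref{lem:hard} with $T=T_0$ and no faults gives $T_B^\star=\Omega(\Tsgd)$. This is the whole lower bound if $B$ is at most a constant. For larger $B$, start the sweeps of Appendix~\ref{app:schedule} in the first round, with $H_z=zB/4$.

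If $0<h<1$, perform one sweep. In total it uses at most $p_eB/4$ outages on $e$ and $\nu_e(B/4+\gamma)$ cancellations per direction, which is allowed for large $B$. It lasts at least $hB/4-2|E|$ rounds.

If $h\ge1$, divide the weights by $h$, so that they sum to one, and perform $Z=\lfloor K_0/(2n|E|)\rfloor$ sweeps. Any $z$ consecutive sweeps spend $y_SzB/4$ rounds on $S$, up to an error of one. An interval $I$ that meets $z$ sweeps contains at least $z-2$ of them, so $|I|\ge(z-2)B/4-2|E|$. Within $I$, each direction of $e$ is silenced at most
\[
\rho_ezB/8+2|E|\le\tfrac12\rho_e(|I|+B/2)+3|E|
\]
times. By \eqref{eq:split}, $I$ contains at most $p_e(|I|+B/2)+{\cal O}(|E|)$ outages of $e$, and none if $p_e=0$. The same holds for the cancellations in each direction, with $\nu_e$ in place of $p_e$. So \eqref{eq:budget} holds on every interval once $B$ is large. The sweeps last at least $ZB/4-2|E|$ rounds.

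For small $\epsilon$, both schedules have at most $K_0/n$ blocked intervals. Lemma~\ref{lem:hard} gives $T_B^\star=\Omega(B)$ and $T_B^\star=\Omega(\kappa B)$, respectively. \hfill$\square$

\section{Proof of Theorem~\ref{thm:keyless}}\label{app:keyless}
Without a key, a receiver can only narrow a message down to a short list. The agents will pursue all candidates and resolve the ambiguity once, at the end. The tables below follow Braverman and Rao \cite{braverman}, and their use with list decoding follows the two-party schemes of \cite{ghaffari,efremenko}. Constants in this proof depend on the fixed data, but not on $\epsilon$ or $d$.

\emph{Codes.}
Fix $\eta\in(0,1)$. By Hoeffding's inequality and a union bound, $\{\pm1\}^m$ contains $\exp(\Omega(\eta^2m))$ words whose pairwise inner products are at most $\eta m/2$. Suppose that $l$ of them lie within squared distance $(1-\eta)m$ of some point, and let $\bar\vc$ be their mean. Their mean squared distance to $\bar\vc$ is $m-\|\bar\vc\|^2$, and it is at most $(1-\eta)m$. Also $\|\bar\vc\|^2\le m/l+\eta m/2$. Hence
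\begin{equation}\label{eq:list}
l\le2/\eta .
\end{equation}

\emph{Tables.}
Let ${\cal M}=\{\vmu\in\mathbb Z^d:\|\vmu\|_1\le60n^2Kd\}$. Then $\ln|{\cal M}|={\cal O}(d\ln K)$. A \emph{history} of depth $r$ is a sequence of $r$ elements of ${\cal M}^n$. It determines a point $\vx^r$ and vectors $\vq_i^{r-1}$ through \eqref{eq:recursion}. Agent $i$ can compute its next message for a history of depth less than $K$ with $\tau$ fresh queries. It substitutes ${\bf 0}$ if the result lies outside ${\cal M}$.

The agent's \emph{table} lists the histories for which it has done so, with the resulting messages. Entries are never changed. An entry for a nonempty history will be created only when the table already has one for its parent. It can then be stored as a pointer to the parent entry and $n+1$ elements of ${\cal M}$.

Any $n$ tables, one for each agent, define a \emph{walk}. It starts at the empty history and appends the $n$ listed messages for as long as every table has an entry. The \emph{true walk} is the one defined by the agents' actual tables. Each pair of an agent and a history is evaluated at most once, with fresh samples. We may therefore attach independent samples to all such pairs in advance and reveal them when they are used. The true walk is then an initial part of one run of \eqref{eq:recursion}, which does not depend on the disturbance, provided that the messages of this run lie in ${\cal M}$. The proof of Lemma~\ref{lem:sgd} bounds $\sum_{i,r}\EE\|\vmu_i^r\|_1$ by $6n^2Kd$ for every $d$. So with probability at least $0.82$, all messages lie in ${\cal M}$ and $\vx^{\sf R}$ is $\epsilon$-stationary. It remains to extend the true walk to depth $K$ and make it known to everyone.

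\emph{Extending the walk.}
Put
\[
\eta=\frac{1-h}3,\quad J=\Big\lceil\frac{2n}\eta\Big\rceil,\quad Q=\Big\lceil\frac{2K}\eta\Big\rceil,\quad\Lambda=J^J .
\]
The first stage has $Q$ phases. Each phase has $J$ epochs of $P$ rounds, where $P$ is chosen below. At the start of a phase, each agent resets its \emph{pool} to a single pair, consisting of its name and its current table.

In each of the first $J-1$ epochs, every agent sends its pool to all neighbors with a code of length $m=Pb$ as above. In epoch $u$, the codewords represent the pools of at most $J^{u-1}$ pairs whose tables have at most $Q\Lambda^n$ entries. A receiver writes zeros for the down rounds. It adds to its pool the contents of every codeword within squared distance $(1-\eta)Pb$ of what it received. By \eqref{eq:list}, its pool then has at most $(1+2(n-1)/\eta)J^{u-1}\le J^u$ pairs.

In the last epoch, agent $i$ considers each way to combine its own table, as of the start of the phase, with one table from its pool for every other agent. There are at most $\Lambda^n$ combinations. For each one it follows the walk. If the walk stops at a depth less than $K$ at which $i$ has no entry, it creates one.

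Tables thus never exceed $Q\Lambda^n={\cal O}(K)$ entries, and a pool is described by ${\cal O}(Kd\ln K)$ bits. Since $b\ge d/\omega$ and $\tau={\cal O}(K)$, we can choose $P={\cal O}(K\ln K)$ so that the codes are large enough, $P\ge\Lambda^n\tau$, and $\eta P\ge B$.

Call an epoch $I$ \emph{good} if the links with $A_e(I)\le(1-\eta)P$ connect all agents. On each such link, the list decoded in either direction contains the pool that was sent. If an epoch is not good, \eqref{eq:price} gives $\sum_e\pi_eA_e(I)>(1-\eta)P$. Over the whole stage this sum is at most
\[
h(QJP+B)\le(1-2\eta)QJP .
\]
So the fraction of epochs that are not good is at most $(1-2\eta)/(1-\eta)\le1-\eta$. Phases with fewer than $n$ good epochs contain at most $Qn\le\eta QJ/2$ good epochs in total. Hence at least $\eta Q/2\ge K$ phases have $n$ or more good epochs.

Such a phase has at least $n-1$ good epochs of communication. In each of them, every actual table that has not yet reached all agents reaches a new one. Every agent therefore examines the true walk, and supplies its entry at the end of that walk if it was missing. The true walk gains a step. After the first stage it has depth $K$.

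\emph{Resolving the ambiguity.}
The tables are now frozen. The second stage has $n-1$ passes. A pass that begins after round $t\ge QJP\ge B$ occupies $(t,\Gamma t]$, for an integer constant $\Gamma$. In it, link $e$ is up in at least
\[
t_e:=\lfloor((1-p_e)\Gamma-2)t\rfloor
\]
rounds. The noise energy in each direction is at most $b\nu_e(\Gamma+1)t$. The condition $\rho_e<1$ says that $\nu_e/(1-p_e)<\frac12$. So there are constants $\Gamma$ and $\eta'>0$ for which this energy is less than $\frac12(1-\eta')bt_e$ on every link.

In each pass, an agent encodes all frozen tables that it knows with a code of length $bt_e$ whose pairwise inner products are at most $\eta'bt_e$. Such a code exists after increasing $P$ by a constant factor. The agent sends the codeword over the first $t_e$ up rounds, repeating a block whenever the link was down. Distinct codewords are at squared distance at least $2(1-\eta')bt_e$, so the noise is shorter than half that distance. Nearest-codeword decoding is therefore correct.

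After $n-1$ passes, all agents know all frozen tables. They follow the true walk and output $\vx^{\sf R}$, where ${\sf R}$ is public. The total number of rounds is $\Gamma^{n-1}QJP={\cal O}(K^2\ln K)$. \hfill$\square$

\end{document}
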